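\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm}

\newtheorem{Fact}{Fact}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Asm}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bA}{{\bm A}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bPi}{{\bm \Pi}}
\newcommand{\bSig}{{\bm \Sigma}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bd}{{\bm d}}
\newcommand{\bs}{{\bm s}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\by}{{\bm y}}
\newcommand{\bzero}{{\bm 0}}
\newcommand{\bone}{{\bm 1}}

\title{Identifiability of Probabilistic Simplex Component Analysis \\ from a Single Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic simplex component analysis (PRISM) models each data point as a uniform point of an unknown simplex plus Gaussian noise.
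Wu, Ma, Li, So and Sidiropoulos proved that the data distribution determines the vertices, and hence that maximum likelihood identifies them in the large-data limit.
This study gives a proof of a few lines.
One explicit expectation of the noisy data equals the reciprocal of a polynomial, and the vertices are read off from the roots of that polynomial.
No transform is inverted, and no convex geometry or dimensionality reduction is involved.
The proof does not even use the affine independence of the vertices, which the original theorem assumes.
\end{abstract}

\section{Introduction}

Suppose that points are drawn uniformly from a simplex, and that Gaussian noise is added before we see them.
The noise rounds off the corners and spreads the data over the whole space.
Could two different simplices then produce the same data distribution?
This is the identifiability question of probabilistic simplex component analysis (PRISM), and the main theorem of Wu {\em et al.}~\cite[Theorem~1]{wu} says that they cannot.
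The theorem is what justifies maximum-likelihood (ML) inference of the vertices in applications such as hyperspectral unmixing.
Our purpose is to prove it with as little as possible.

\subsection{Background and State of the Art}

The proof in \cite{wu}, which builds on an argument for independent component analysis (ICA)~\cite{khemakhem}, has three stages.
First, the mean and covariance of the data are used to match the affine hulls and volumes of two candidate simplices, and the problem is reduced to the full-dimensional case.
Second, the noise is removed by Fourier transform. The inversion takes a smoothing and limiting argument, since the density to be recovered is discontinuous.
Third, the vertices are obtained from the support of that density.

The shortest existing argument that we know keeps the last two stages and delegates them to standard theorems.
One cancels the Gaussian factor in the characteristic function, invokes the multivariate uniqueness theorem to recover the noise-free distribution, identifies its support as a convex hull, and compares extreme points.
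Chakraborty and Nguyen~\cite{chakraborty} use this combination of characteristic functions and support geometry for a much broader class of mixture models.
The inversion is still there, now inside the uniqueness theorem.

There are also Fourier-free methods, designed for estimation.
Brunel {\em et al.}~\cite{brunel} recover a convex support from the extremes of the noisy data in each direction, by means of tail estimates and support functions.
Anderson {\em et al.}~\cite{anderson} learn a noiseless simplex by whitening the data and characterizing the maximizers of the directional third moment.

\subsection{Contributions of This Study}

Our proof recovers neither the noise-free distribution nor its support.
Let $\by$ be a data point, let $\ba_1,\ldots,\ba_N$ be the vertices, and let $\sigma^2$ be the noise variance.
If $r$ is an independent Gamma variable of shape $N$, then, for all small $\bu$,
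\[
\Exp\left[ e^{r \bu^\top \by - \sigma^2 r^2 \|\bu\|^2/2} \right] = \prod_{i=1}^N \frac{1}{1-\bu^\top \ba_i}.
\]
The data distribution determines the left-hand side, and the right-hand side displays the vertices.
This has two benefits.

{\em 1) A Simpler Proof:} \
The identity is a one-line calculation resting on a Gaussian integral and a change of variables.
To finish, we need only that a polynomial in one variable determines its roots.

{\em 2) Fewer Assumptions:} \
The $\ba_i$'s can be arbitrary. They may be affinely dependent or repeated, and some may lie inside the convex hull of the others.
The same expectation also identifies an unknown noise covariance.

\subsection{Relation to Earlier Studies and Organization}

The noiseless case of the above identity is classical.
It goes back at least to Watson~\cite{watson}, and it is a special case of the Cifarelli--Regazzini, or Markov--Krein, identity~\cite{cifarelli}, whose derivation through Gamma variables is well known; see, e.g., \cite{james}.
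In polytope theory it appears as the normalized moment generating function of a simplex~\cite{gravin2}, \cite[Lemma~2.1]{kohn}.
Multiplying simplex data by a Gamma variable is how Anderson {\em et al.}~\cite{anderson} reduce simplex learning to ICA.
Finding projected vertices as roots of a polynomial is an idea used by Gravin {\em et al.}~\cite{gravin1}.
For the related topic models, Dirichlet moment identities are applied to identifiability in \cite{do}.
We claim none of these ideas.
Our observation is that the noise can be cancelled inside the Gamma average, so that the classical identity applies directly to the noisy data and replaces all three stages of the proof in \cite{wu}.

Section~\ref{sect:prelim} collects the preliminaries, and Section~\ref{sect:form} states the model.
Section~\ref{sect:id} contains the theorem and its proof, and Section~\ref{sect:con} concludes.
The two textbook facts that we use are proved in the Appendix, so no step depends on a cited result.

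\section{Preliminaries}
\label{sect:prelim}

\subsection{Notations}

The $i$th columns of $\bA$ and $\bA_0$ are $\ba_i$ and $\ba_{0,i}$;
$\|\cdot\|$ is the Euclidean norm;
$\bone$ is the all-one vector;
$\Rbb_{++}$ is the set of positive numbers;
$\mathcal{N}(\bzero,\bSig)$ is the zero-mean Gaussian distribution with covariance $\bSig$;
$\varphi_\sigma(\bv) = (2\pi\sigma^2)^{-M/2} e^{-\|\bv\|^2/(2\sigma^2)}$ is the density of $\mathcal{N}(\bzero,\sigma^2\bI)$ on $\Rbb^M$.
For $\bv$ with this density, completing the square gives
\begin{equation} \label{eq:gauss}
\Exp\left[ e^{\bu^\top \bv - \sigma^2 \|\bu\|^2/2} \right]
= \int_{\Rbb^M} \varphi_\sigma(\bv - \sigma^2 \bu) \, {\rm d}\bv = 1,
\quad \text{for all } \bu \in \Rbb^M.
\end{equation}

\subsection{Uniform Distribution on the Unit Simplex}

Let $\bar{\Delta} = \{ \bs \in \Rbb_{++}^N \mid \bone^\top \bs = 1 \}$.
A random vector $\bs \in \bar{\Delta}$ is uniform if $(s_1,\ldots,s_{N-1})$ has the constant density $(N-1)!$ on its range; for $N=1$ this means $s_1 = 1$.
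The entries of $\bs$ are dependent, but a random rescaling makes them independent.

\begin{Fact}[Gamma rescaling] \label{fact:gamma}
Let $\bs$ be uniform on $\bar{\Delta}$. Let $r > 0$ be independent of $\bs$, with density $r^{N-1} e^{-r}/(N-1)!$.
Then the entries of $\bw = r\bs$ are independent, each with density $e^{-w}$ on $\Rbb_{++}$.
\end{Fact}
The proof is a Jacobian calculation, given in Appendix~\ref{app:gamma}.
Since $\bs = \bw/(\bone^\top \bw)$, Fact~\ref{fact:gamma} also shows that permuting the entries of $\bs$ preserves its distribution.

\section{The PRISM Model}
\label{sect:form}

Let $M, N \geq 1$. The data points are independent copies of
\[
\by = \bA_0 \bs + \bv,
\]
where $\bA_0 \in \Rbb^{M \times N}$ is the unknown vertex matrix. We make two assumptions.

\begin{Asm} \label{asm:s}
The latent vector $\bs$ is uniform on $\bar{\Delta}$.
\end{Asm}
\begin{Asm} \label{asm:v}
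The noise $\bv$ follows $\mathcal{N}(\bzero,\sigma^2\bI)$ for a given $\sigma > 0$, independently of $\bs$.
\end{Asm}
Wu {\em et al.} further assume that the columns of $\bA_0$ are affinely independent. We do not.

For a candidate $\bA \in \Rbb^{M \times N}$, the density of $\bA\bs + \bv$ is
\begin{equation} \label{eq:p}
p(\by;\bA) = \Exp_{\bs}[ \varphi_\sigma(\by - \bA\bs) ].
\end{equation}
PRISM maximizes the average of $\log p(\by;\bA)$ over the data points.
As in \cite{wu}, we study the large-data limit of this problem,
\begin{equation} \label{eq:ML}
\max_{\bA \in \Rbb^{M \times N}} \ \mathcal{L}(\bA) := \Exp_{\by \sim p(\cdot;\bA_0)}[ \log p(\by;\bA) ].
\end{equation}
Its solutions are described by the usual Kullback--Leibler argument, which is written out in Appendix~\ref{app:KL}.

\begin{Fact}[Gibbs' inequality] \label{fact:KL}
A matrix $\bA$ solves problem \eqref{eq:ML} if and only if $p(\cdot;\bA)$ and $p(\cdot;\bA_0)$ define the same distribution.
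\end{Fact}

\section{ML Identifiability}
\label{sect:id}

\subsection{The Result}

\begin{Theorem} \label{thm:id}
Suppose that Assumptions~\ref{asm:s}--\ref{asm:v} hold. For any $\bA_0, \bA \in \Rbb^{M \times N}$, the following are equivalent:
\begin{itemize}
\item[(a)] $\bA = \bA_0 \bPi$ for some permutation matrix $\bPi$;
\item[(b)] $p(\by;\bA) = p(\by;\bA_0)$ for all $\by$;
\item[(c)] $\bA$ solves the ML problem \eqref{eq:ML}.
\end{itemize}
\end{Theorem}
Theorem~1 of \cite{wu} is the case in which $\bA_0$ is affinely independent.

\subsection{Proof of ML Identifiability}
\label{sect:proof}

Statement (a) implies (b) because $\bPi\bs$ is distributed as $\bs$, and (b) implies (c) by Fact~\ref{fact:KL}.
Now assume (c). By Fact~\ref{fact:KL}, $\bA$ and $\bA_0$ give the same data distribution.

First we compute the expectation.
Let $\by = \bA\bs + \bv$, and take $r$ and $\bw = r\bs$ as in Fact~\ref{fact:gamma}, with $r$ independent of $(\bs,\bv)$.
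Whenever $\bu^\top \ba_i < 1$ for all $i$,
\begin{equation} \label{eq:key}
\Exp\left[ e^{r \bu^\top \by - \sigma^2 r^2 \|\bu\|^2/2} \right]
= \Exp\left[ e^{\bu^\top \bA \bw} \right]
= \prod_{i=1}^N \int_0^\infty e^{-(1 - \bu^\top \ba_i) w} \, {\rm d}w
= \prod_{i=1}^N \frac{1}{1 - \bu^\top \ba_i}.
\end{equation}
Here, the first equality integrates out $\bv$ by \eqref{eq:gauss}, with $r\bu$ in place of $\bu$ (the integrand is positive, so the order of integration is free);
the second is Fact~\ref{fact:gamma}.
As $r$ is independent of $\by$, the left-hand side of \eqref{eq:key} depends on $\bA$ only through the distribution of $\by$.
Hence $\prod_i (1 - \bu^\top \ba_i) = \prod_i (1 - \bu^\top \ba_{0,i})$ for all small $\bu$.

Second we compare roots.
Finitely many hyperplanes do not cover $\Rbb^M$, so there is a vector $\bd$ that is orthogonal to none of the nonzero differences $\ba_i - \ba_{0,j}$.
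Setting $\bu = \bd/z$ and multiplying by $z^N$, we get
\[
\prod_{i=1}^N (z - \bd^\top \ba_i) = \prod_{i=1}^N (z - \bd^\top \ba_{0,i}), \quad \text{for all large } z.
\]
The two polynomials are therefore identical, and they have the same roots with the same multiplicities.
That is, $\bd^\top \ba_i = \bd^\top \ba_{0,\pi(i)}$ for some permutation $\pi$ and all $i$.
The choice of $\bd$ forces $\ba_i = \ba_{0,\pi(i)}$, which is (a).
\hfill $\blacksquare$

\begin{Remark} \rm
An argument that uses only the support of $\bA\bs$ cannot give Theorem~\ref{thm:id} in this generality.
For $M=1$ and $N=3$, the matrices $[\, 0 ~~ a ~~ 1 \,]$ with $0 \leq a \leq 1$ all lead to the support $[0,1]$, yet the theorem tells them apart.
In exchange, the support argument applies to any latent distribution with full support on the unit simplex when $\bA_0$ is affinely independent, whereas ours relies on Fact~\ref{fact:gamma}.
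\end{Remark}

\subsection{Unknown Noise Covariance}

The real-data experiment in \cite{wu} estimates $\sigma^2$ together with $\bA$, although the theorem there holds $\sigma^2$ fixed.
The expectation in \eqref{eq:key} covers this case too, since it diverges when the noise is underestimated.

\begin{Prop} \label{prop:cov}
Let $\bs$ be uniform on $\bar{\Delta}$, and let each of $\bv \sim \mathcal{N}(\bzero,\bSig)$ and $\bv_0 \sim \mathcal{N}(\bzero,\bSig_0)$ be independent of $\bs$.
If $\bA\bs + \bv$ and $\bA_0\bs + \bv_0$ have the same distribution, then $\bSig = \bSig_0$ and $\bA = \bA_0\bPi$ for some permutation matrix $\bPi$.
\end{Prop}
{\em Proof of Proposition~\ref{prop:cov}:} \
Suppose $\bSig \neq \bSig_0$.
After swapping the two models if necessary, there is a $\bu$ with $\delta := \bu^\top (\bSig_0 - \bSig) \bu > 0$, and we may scale it so that $\bu^\top \ba_i < 1$ for all $i$.
With $r$ as before, consider
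\[
\Exp\left[ e^{r \bu^\top \by - r^2 \bu^\top \bSig \bu/2} \right].
\]
For $\by = \bA\bs + \bv$, this is the finite product in \eqref{eq:key}, by the same calculation.
For $\by = \bA_0\bs + \bv_0$, it equals $\Exp[ e^{r \bu^\top \bA_0 \bs + \delta r^2/2} ]$.
The latter is infinite, because $\bu^\top \bA_0 \bs$ is bounded and the density of $r$ decays only exponentially.
This contradiction gives $\bSig = \bSig_0$.
The two steps in Section~\ref{sect:proof} then apply with $\bu^\top \bSig \bu$ in place of $\sigma^2 \|\bu\|^2$.
\hfill $\blacksquare$

\section{Conclusion and Discussion}
\label{sect:con}

We revisited the identifiability theorem of PRISM, with the following findings.
\begin{enumerate}
\item The theorem follows from one expectation of the noisy data and a comparison of polynomial roots. Fourier inversion, dimensionality reduction and extreme points can all be dispensed with.
\item The vertex matrix remains identifiable up to column order without affine independence, and without knowledge of the noise covariance.
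\end{enumerate}
Like the original theorem, these results concern the exact data distribution.
They do not say how many data points are needed for a given accuracy.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Fact~\ref{fact:gamma}}
\label{app:gamma}

The case $N=1$ is immediate. For $N \geq 2$, let $\bar{\bs} = (s_1,\ldots,s_{N-1})$.
The pair $(\bar{\bs},r)$ has density $r^{N-1} e^{-r}$.
The map $(\bar{\bs},r) \mapsto \bw = (r\bar{\bs}, \, r - r\bone^\top \bar{\bs})$ is a bijection onto $\Rbb_{++}^N$, with $r = \bone^\top \bw$.
Adding the first $N-1$ rows of its Jacobian matrix to the last gives
\[
\det \begin{bmatrix} r\bI & \bar{\bs} \\ -r\bone^\top & 1 - \bone^\top \bar{\bs} \end{bmatrix}
= \det \begin{bmatrix} r\bI & \bar{\bs} \\ \bzero^\top & 1 \end{bmatrix} = r^{N-1}.
\]
Thus $\bw$ has density $e^{-r} = \prod_{i=1}^N e^{-w_i}$.
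\hfill $\blacksquare$

\subsection{Proof of Fact~\ref{fact:KL}}
\label{app:KL}

Since $\bA\bs$ is bounded, \eqref{eq:p} shows that $p(\by;\bA) > 0$ and that $|\log p(\by;\bA)| \leq C(1 + \|\by\|^2)$ for some $C$ not depending on $\by$.
Hence $\mathcal{L}(\bA)$ is finite for every $\bA$.
Let $\by \sim p(\cdot;\bA_0)$ and $\rho = p(\by;\bA)/p(\by;\bA_0)$. As $\Exp[\rho] = 1$,
\[
\mathcal{L}(\bA_0) - \mathcal{L}(\bA) = \Exp[ \rho - 1 - \log \rho ].
\]
The integrand is non-negative and vanishes only at $\rho = 1$.
So $\bA_0$ is a maximizer, and $\bA$ is a maximizer exactly when the two densities agree almost everywhere.
\hfill $\blacksquare$

\begin{thebibliography}{99}

\bibitem{wu}
R.~Wu, W.-K.~Ma, Y.~Li, A.~M.-C.~So, and N.~D.~Sidiropoulos, ``Probabilistic simplex component analysis,'' arXiv:2103.10027, 2021.

\bibitem{khemakhem}
I.~Khemakhem, D.~P.~Kingma, R.~P.~Monti, and A.~Hyv\"arinen, ``Variational autoencoders and nonlinear ICA: A unifying framework,'' in {\em Proc. AISTATS}, 2020.

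\bibitem{chakraborty}
S.~Chakraborty and X.~Nguyen, ``Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces,'' arXiv:2604.17236, 2026.

\bibitem{brunel}
V.-E.~Brunel, J.~M.~Klusowski, and D.~Yang, ``Estimation of convex supports from noisy measurements,'' arXiv:1804.09879, 2018.

\bibitem{anderson}
J.~Anderson, N.~Goyal, and L.~Rademacher, ``Efficient learning of simplices,'' in {\em Proc. COLT}, 2013; arXiv:1211.2227.

\bibitem{watson}
G.~S.~Watson, ``On the joint distribution of the circular serial correlation coefficients,'' {\em Biometrika}, vol.~43, pp.~161--168, 1956.

\bibitem{cifarelli}
D.~M.~Cifarelli and E.~Regazzini, ``Distribution functions of means of a Dirichlet process,'' {\em Ann. Statist.}, vol.~18, pp.~429--442, 1990.

\bibitem{james}
L.~F.~James, ``Functionals of Dirichlet processes, the Cifarelli--Regazzini identity and Beta-Gamma processes,'' {\em Ann. Statist.}, vol.~33, pp.~647--660, 2005.

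\bibitem{gravin2}
N.~Gravin, D.~V.~Pasechnik, B.~Shapiro, and M.~Shapiro, ``On moments of a polytope,'' arXiv:1210.3193, 2012.

\bibitem{kohn}
K.~Kohn, B.~Shapiro, and B.~Sturmfels, ``Moment varieties of measures on polytopes,'' arXiv:1807.10258, 2018.

\bibitem{gravin1}
N.~Gravin, J.~Lasserre, D.~V.~Pasechnik, and S.~Robins, ``The inverse moment problem for convex polytopes,'' arXiv:1106.5723, 2011.

\bibitem{do}
D.~Do, S.~Chakraborty, J.~Terhorst, and X.~Nguyen, ``Dirichlet moment tensors and the correspondence between admixture and mixture of product models,'' arXiv:2509.25441, 2025.

\end{thebibliography}

\end{document}
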